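# Repelling Surrogate Losses for Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate loss that is calibrated for the adversarial 0-1 loss prefers, at each single input, predictions far from the decision boundary. We ask whether the linear classifier minimizing the surrogate risk keeps the data as a whole away from its boundary. We compare the mass within distance $\gamma$ of that boundary with the least mass that any linear classifier has within distance $\rho$. A loss is called *repelling* if the excess vanishes as $\gamma\to0$, uniformly over all distributions and dimensions. Calibration does not suffice: under the calibrated sigmoid loss, almost all of the data can lie on the boundary. For $\ell_2$ perturbations, a ramp loss with its corner at zero guarantees an excess of at most $4\gamma/\rho^2$, and no monotone loss has a better order. For $\ell_\infty$ perturbations, no Lipschitz monotone loss is repelling, and a regular rate $v$ is attained by some monotone loss if and only if $\int_0^1v(\gamma)^{-2}\,d\gamma<\infty$. We prove such a test for every $\ell_r$ perturbation with $r>2$. The losses attaining these rates are calibrated at every budget and do not depend on the budget.

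**Keywords:** surrogate loss, calibration, adversarial robustness, margin distribution

## 1. Introduction

An adversary can defeat a classifier at a test point for two reasons. The point may already be misclassified, or it may be *vulnerable*, meaning that a small perturbation moves it to the decision boundary. Vulnerable points are what separate adversarially robust classification from ordinary classification.

Bao, Scott, and Sugiyama (2020) studied which surrogate losses are calibrated with respect to (wrt) the adversarial 0-1 loss on linear models. They showed that convex losses never are, while suitably shifted ramp and sigmoid losses are, because they charge extra for predictions near the boundary. Their Figure 1 shows a dataset on which a ramp loss leaves 1.2% of the instances vulnerable and a hinge loss leaves 10.4%. Calibration, however, concerns one input at a time. Awasthi et al. (2021a) proved that no continuous surrogate is consistent for all distributions. This leaves open whether the effect in that figure is ever guaranteed.

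In this work, we ask *how much of the data a surrogate risk minimizer can leave vulnerable*. We assume nothing about the labels or the dimension, and only boundedness of the features. Our answers are as follows.

- Smooth losses give no vanishing bound, even if they are calibrated (Section 6). For semiconcave losses, we determine the worst case up to constants (Section 7).
- For $\ell_2$ perturbations, the best possible rate is linear in the budget $\gamma$. It is attained by a concave corner at zero (Section 8.1).
- For $\ell_\infty$ perturbations, a corner is useless and a cusp is needed. The attainable rates are described by an integral test. For instance, $\sqrt\gamma\log^k(1/\gamma)$ is attainable if and only if $k>1/2$ (Section 8.2).

The intuition is that points near the boundary make a classifier unstable. Tilt the classifier in two opposite directions. If the loss has a concave singularity at zero, these points gain more from one tilt than they lose from the other, so a minimizer cannot have many of them. If the singularity is too weak, the cost of renormalizing the tilted classifier outweighs this gain. If it is too strong, the loss is already satisfied with very small margins. The optimal loss balances the two effects.

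Sections 2 and 3 set up the problem, and Section 4 discusses earlier work. Section 5 introduces our two tools. The main results occupy Sections 6–8, and Section 9 applies them to specific losses. Complete proofs are in the appendices.

## 2. Notation

Fix $q\in[1,2]$. We measure weights in the $\ell_q$-norm $\|\cdot\|$. Features and perturbations are measured in the dual norm $\|\cdot\|_*$. Thus $q=2$ corresponds to $\ell_2$ perturbations and $q=1$ to $\ell_\infty$ perturbations.

The feature space is $\mathcal X=\{x\in\mathbb R^d\mid\|x\|_*\le1\}$ with $d\ge2$, and
$$\mathcal F_{\rm lin}=\{x\mapsto\theta^\top x\mid\|\theta\|=1\}.$$
We identify a classifier with its weight vector. For a random pair $(X,Y)\in\mathcal X\times\{\pm1\}$, put $Z=YX$. The $\phi$-risk is $\mathcal R_\phi(\theta)=\mathbb E[\phi(\theta^\top Z)]$, and $\mathcal R_\phi^*$ is its infimum over $\mathcal F_{\rm lin}$. Every distribution on $\mathcal X$ is the law of some $Z$.

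We write $[a]_+=\max\{a,0\}$ and
$$D_s\psi(\alpha)=\psi(\alpha+s)+\psi(\alpha-s)-2\psi(\alpha).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the loss and on $q$.

## 3. Vulnerable Instances in Adversarially Robust Classification

The distance from $x$ to the boundary of $\theta$ is $|\theta^\top x|$. Accordingly, the target loss at budget $\gamma$ is $\phi_\gamma(\alpha)=\mathbb 1\{\alpha\le\gamma\}$. We define the *vulnerable mass* and its least value by
$$V_\gamma(\theta)=\mathbb P(|\theta^\top X|\le\gamma),\qquad V_\gamma^*=\inf_{\|u\|=1}V_\gamma(u).$$
The vulnerable mass bounds the damage an adversary can do. It also determines the even part of the robust risk:
$$\mathcal R_{\phi_\gamma}(\theta)\le\mathcal R_{\phi_0}(\theta)+V_\gamma(\theta),\qquad\mathcal R_{\phi_\gamma}(\theta)+\mathcal R_{\phi_\gamma}(-\theta)=1+V_\gamma(\theta).$$

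For a continuous loss $\phi$, calibration wrt $(\phi_\gamma,\mathcal F_{\rm lin})$ amounts to the following condition (Bao et al., 2020). Whenever $\|x\|_*>\gamma$ and $\eta\in[0,1]$, every minimizer of $\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ over $|\alpha|\le\|x\|_*$ satisfies $|\alpha|>\gamma$ and $(2\eta-1)\alpha\ge0$.

For a class of losses with quasiconcave conditional risks, Bao et al. reduce this to a condition on the even part of $\phi$. In terms of
$$g_\phi(s)=2\phi(0)-\phi(s)-\phi(-s),$$
their condition is $g_\phi(s)>g_\phi(\gamma)$ for all $s\in(\gamma,1]$. Our question is whether the even part of the surrogate also controls the even part of the target when all inputs share one classifier.

**Assumption A.** The loss $\phi:[-1,1]\to\mathbb R_{\ge0}$ is continuous and nonincreasing, and $\phi(0)>\phi(1)$.

We call such losses *monotone*. The last condition follows from calibration by taking $\eta=1$ and $\|x\|_*=1$.

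## 4. Related Work

Awasthi et al. (2021a,b) extended the calibration analysis of Bao et al. (2020) to further function classes. Consistency results and $\mathcal H$-consistency bounds for adversarial linear classification rely on distributional assumptions or contain distribution-dependent minimizability gaps (Awasthi et al., 2021a, 2022). For the class of all measurable functions, Frank and Niles-Weed (2023) characterized the consistent supremum-based surrogates. We ask for less than consistency and obtain guarantees on $\mathcal F_{\rm lin}$ for every distribution.

The mass near a decision boundary is a familiar quantity. Zhang et al. (2019) split the robust error into a natural error and a boundary error. Zhang, Peng, and Yang (2026) bound a related probability under smoothness and margin conditions. Frei, Cao, and Gu (2021) assume a bound on $V_\gamma$, which they call a soft margin. Here such a bound is a consequence of the choice of loss. We know of no earlier study of its worst case over surrogate risk minimizers.

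The closest guarantee is that of Karnin et al. (2012) for unlabeled data. If some hyperplane is at distance at least $\rho$ from all points, their randomized algorithm finds one with at most a $5\gamma/\rho$ fraction of the points within distance $\gamma$. That algorithm ignores labels. Theorem 6 shows that minimizers of monotone losses cannot match its dependence on $\rho$.

Several ideas in our proofs come from elsewhere. The argument for the ramp loss is a continuous form of the sign-flipping argument in Bang's (1951) solution of the plank problem. Deducing from stability that few particles sit near a threshold is the reasoning behind the Coulomb gap of Efros and Shklovskii (1975). For cusps, we use the classical fact that $[\alpha]_+^p$ is harmonic on the half-line for the fractional Laplacian $(-\Delta)^p$ (see Bucur and Valdinoci, 2016). The form of the losses in Section 8.2 is suggested by estimates for renewal functions of Lévy processes (Kwaśnicki et al., 2013). We prove directly what we need from these ideas.

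## 5. Vulnerability Analysis

On some distributions every linear classifier is vulnerable. We therefore measure the excess over the least vulnerable one.

**Definition 1.** For $0<\gamma\le\rho<1$, the *vulnerability function* of $\phi$ is
$$\mathcal V_\phi(\gamma,\rho)=\sup\,\{V_\gamma(\theta)-V_\rho^*\}.$$
The supremum is over all dimensions, all distributions, and all minimizers $\theta$ of $\mathcal R_\phi$ on $\mathcal F_{\rm lin}$. The loss is *repelling* if $\mathcal V_\phi(\gamma,\rho)\to0$ as $\gamma\to0$ for every $\rho$. It *repels at rate $v$* if $\mathcal V_\phi(\gamma,\rho)=O(v(\gamma))$ as $\gamma\to0$ for every $\rho$.

Theorem 6 will show that a gap between the two budgets is unavoidable.

Our upper bounds estimate the probability of the event
$$A=\{|\theta^\top X|\le\gamma,\ |u^\top X|>\rho\}\tag{1}$$
for an arbitrary unit vector $u$. This suffices because $V_\gamma(\theta)-V_\rho(u)\le\mathbb P(A)$. The first lemma provides the two tilts.

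**Lemma 2.** *Let $\theta$ and $u$ be unit vectors. There is a vector $h$ with $\|h\|\le1$ that has the following properties. Here $N_\pm=\|\theta\pm th\|$ and $\theta_\pm=(\theta\pm th)/N_\pm$.*

1. *If $\gamma\le\rho/2$, then $|h^\top Z|\ge\rho/4$ on $A$.*
2. *For all $t>0$, we have $1\le N_\pm\le1+t$ and $N_++N_--2\le2t^q$.*
3. *If $0<t\le1$ and $\psi$ is $L$-Lipschitz on $[-2,2]$, then*
$$\mathcal R_\psi(\theta_+)+\mathcal R_\psi(\theta_-)-2\mathcal R_\psi(\theta)\le\mathbb E\big[D_{t|h^\top Z|}\psi(\theta^\top Z)\big]+2Lt^q.$$

The second lemma is a converse. A distribution of margins that gains little from tilting occurs at a global minimizer. For a finite measure $\nu$ on $[0,\rho]$, with $\rho\le1/5$, define its *instability* by
$$I(\nu)=\sup_{0<s\le4\rho}s^{-q}\Big[-\int D_s\phi\,d\nu\Big]_+.$$

**Lemma 3.** *For every monotone $\phi$, there are $\rho_\phi\in(0,1/5]$ and $C_\phi>0$ with the following property. For all $\gamma\le\rho\le\rho_\phi$ and every nonzero finite measure $\nu$ on $[0,\rho]$,*
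$$\mathcal V_\phi(\gamma,\rho)\ge\frac{\nu[0,\gamma]}{\nu[0,\rho]+C_\phi\rho^qI(\nu)}.$$
*The bound is witnessed by planar distributions with $V_\rho^*=0$ and a unique minimizer.*

## 6. Smooth Surrogates are Not Repelling

**Theorem 4.** *Let $\phi$ be monotone and $\gamma\le\rho\le\rho_\phi$. If $g_\phi(s)\le Ks^q$ on $[0,1]$ for some $K\ge0$, then*
$$\mathcal V_\phi(\gamma,\rho)\ge1-C_\phi K\rho^q,$$
*and $\phi$ is not repelling.*

*Proof.* The unit mass at zero has instability at most $K$. Lemma 3 gives $\mathcal V_\phi(\gamma,\rho)\ge(1+C_\phi K\rho^q)^{-1}$, which does not depend on $\gamma$. ∎

Convex losses satisfy the hypothesis with $K=0$, so their vulnerability function equals one. Every $C^2$ loss satisfies it with some $K$. Such a loss can put almost all of the data exactly on the boundary, even though another hyperplane keeps every point at distance more than $\rho$. When $q=1$, the theorem applies to every Lipschitz monotone loss.

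## 7. Repulsion Conditions for Semiconcave Surrogates

Theorem 4 leads us to losses that are singular at zero. The following class contains the calibrated ramp, sigmoid, and modified squared losses of Bao et al. (2020).

**Assumption B.** The loss $\phi$ is Lipschitz on $[-1,1]$, and $\phi(\alpha)-K\alpha^2$ is concave there for some $K\ge0$.

**Theorem 5.** *Let $\phi$ satisfy Assumptions A and B, and put*
$$M_\phi(\gamma)=\sup_{\gamma\le s\le1}\frac{[g_\phi(s)]_+}{s^q}.$$
*For all $\gamma\le\rho\le\rho_\phi$,*
$$\frac{c}{1+\rho^qM_\phi(\gamma)}\le\mathcal V_\phi(\gamma,\rho)\le\frac{C}{1+\rho^qM_\phi(\gamma)}.$$
*The upper bound holds for all $\rho<1$. In particular:*

1. *$\phi$ is repelling if and only if $\limsup_{s\to0}g_\phi(s)/s^q=\infty$.*
2. *For $q=2$, $\phi$ repels at rate $\gamma$ if and only if $\phi'(0-)>\phi'(0+)$.*

*Proof (Sketch).* Tilt the minimizer by an amount of order $s/\rho$, where $s\ge\gamma$. Each point of $A$ gains about $g_\phi(s)$ from the two tilts together. The remaining points and the renormalization cost $O((s/\rho)^q)$, and optimality forces the cost to cover the gain. For the lower bound, apply Lemma 3 to the uniform distribution on $[0,\gamma]$. ∎

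Thus the same function governs calibration and repulsion. Calibration asks $g_\phi$ to increase, and repulsion depends on how fast it leaves zero.

## 8. Optimal Rates of Repulsion

We now optimize over all monotone losses, without Assumption B.

### 8.1 Euclidean Perturbations

**Theorem 6.** *Let $q=2$.*

1. *For the ramp loss $\phi(\alpha)=1-[\alpha]_+/2$, every distribution, every $\theta\in\mathcal F_{\rm lin}$, and all $\gamma,\rho>0$,*
$$V_\gamma(\theta)\le V_\rho^*+\frac{4\gamma}{\rho^2}+\frac4\rho\sqrt{\mathcal R_\phi(\theta)-\mathcal R_\phi^*}.$$
2. *For every monotone $\phi$, there is $c>0$ such that $\limsup_{\gamma\to0}\mathcal V_\phi(\gamma,\rho)/\gamma\ge c/\rho^2$ for all $\rho\le\rho_\phi$.*
3. *For every $\rho\le1/4$, there is a planar distribution on which one classifier $\theta$ minimizes the risk of every nonincreasing loss, and*
$$V_\gamma(\theta)-V_\rho^*\ge\frac{\log(\gamma/(4\rho^2))}{\log(1/(2\rho^2))}\qquad\text{for }4\rho^2\le\gamma\le\rho.$$

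*Proof (Sketch).* Part 1 rests on the identity $[\alpha+s]_++[\alpha-s]_+-2[\alpha]_+=[|s|-|\alpha|]_+$. Part 2 follows from Lemma 3. For part 3, we place the data on a circle through the origin. The distances from the origin to the two ends of a chord have a product that depends only on the distance from the origin to the chord's line. Under a logarithmic density, this makes the margins of one classifier stochastically dominate those of all others. ∎

Part 1 is an excess risk bound that needs no minimizability assumption. Part 3 shows that the threshold $\gamma\approx\rho^2$ remains when the loss is tuned to both budgets. At $\gamma=\rho^{2-\delta}$ with $\delta\in(0,1]$, its lower bound tends to $\delta/2$ as $\rho\to0$.

**Remark.** The simulations of Bao et al. (2020) use affine models $f(x)=\theta^\top x+\theta_0$ with $\|(\theta,\theta_0)\|_2=1$. Apply part 1 to the features $(X,1)/\sqrt2$, for which $V_\rho^*=0$ whenever $\rho<1/\sqrt2$. Rescaling the features does not change the minimizers of $1-[\alpha]_+/2$. Hence every such affine minimizer satisfies
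$$\mathbb P(|f(X)|\le\gamma)\le4\sqrt2\,\gamma$$
for every distribution, dimension, and budget.

### 8.2 Non-Euclidean Perturbations

For $q<2$, Theorem 5 gives the ramp loss only the rate $\gamma^{q-1}$. The next theorem, our main result, identifies what other losses can achieve.

**Theorem 7.** *Let $1\le q<2$. Let $v:(0,1]\to(0,\infty)$ be such that $v(\gamma)/\gamma^{q/2}$ is nonincreasing in $\gamma$. The following are equivalent.*

1. *Some monotone loss repels at rate $v$.*
2. *$\displaystyle\int_0^1\frac{\gamma^{q-1}}{v(\gamma)^2}\,d\gamma<\infty$.*
3. *Some monotone loss is calibrated wrt $(\phi_\gamma,\mathcal F_{\rm lin})$ for every $\gamma\in(0,1)$ and satisfies $\mathcal V_\phi(\gamma,\rho)\le C_v\,v(\gamma)/\rho^q$ for all $\gamma\le\rho<1$, with a constant $C_v$.*

In particular, the rate $\gamma^{q/2}\log^k(e/\gamma)$ is attainable if and only if $k>1/2$. The rate $\gamma^{q/2}$ itself is attainable only when $q=2$.

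The losses in part 3 are explicit. For $p\in(0,1)$ and a probability measure $\pi$ on $[3p/4,p]$, define
$$\omega_\pi(\alpha)=\Big(\int\alpha^{-2\xi}\,\pi(d\xi)\Big)^{-1/2}\quad(\alpha>0),\qquad\omega_\pi(\alpha)=0\quad(\alpha\le0).\tag{2}$$

**Proposition 8.** *Let $q\in[1,2]$ and $\phi=\psi-\omega_\pi$, where $\psi\in C^2[-1,1]$. For all $\gamma\le\rho<1$,*
$$\mathcal V_\phi(\gamma,\rho)\le\frac{C\,\omega_\pi(\gamma)}{\rho^{2p}}\Big(1+\int_\gamma^1\frac{t^{q-1}}{\omega_\pi(t)^2}\,dt\Big).$$

*Proof (Sketch of Proposition 8 and Theorem 7).* A cusp has unbounded convexity just to its right. For any fixed size of tilt, points placed there can cancel the gain from $A$. We therefore average over all sufficiently large tilts $t$ with weight $dt/(t\,\omega_\pi(t)^2)$. The form (2) ensures that every point then contributes with the same sign. This proves the proposition, and a suitable choice of $\pi$ gives part 3 of the theorem.

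For necessity, distribute the margins according to the measure $-d\phi$. The gains and losses from tilting then cancel in pairs, except near the end of the support. We superpose such measures over dyadic scales, with weights obeying a quadratic recursion. If the integral diverges, the weights grow too fast to be compatible with rate $v$. ∎

**Remark.** These rates are compatible with an accuracy guarantee. Fix $r\in(0,1]$. Multiply $1-\omega_\pi$ by a smooth nonincreasing function equal to one on $[-1,r/2]$ and to zero on $[r,1]$. Proposition 8 still applies. The new loss lies between $\phi_0$ and $\phi_r$, so its minimizers also satisfy $\mathcal R_{\phi_0}(\theta)\le\mathcal R_{\phi_r}^*$.

**Remark.** For $q=1$, Lemma 2 uses only the triangle inequality and the Hahn–Banach theorem. Proposition 8 with $q=1$ therefore holds on the unit sphere of any normed space of measurable functions with $|f(x)|\le\|f\|$. This covers linear models under every perturbation norm, as well as bounded Lipschitz classifiers.

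## 9. Examples

Table 1 lists the order of $\mathcal V_\phi(\gamma,\rho)$ as $\gamma\to0$, for fixed $\rho\le\rho_\phi$. The shift $\beta$ is parametrized as in Bao et al. (2020).

| Loss | Calibrated | $\ell_2$ perturbations | $\ell_\infty$ perturbations |
|---|---|---|---|
| Convex and monotone | for no $\gamma$ | $1$ | $1$ |
| Sigmoid, $\beta>0$ | for all $\gamma$ | $1$ | $1$ |
| Ramp, $\beta=1$ | for all $\gamma$ | $\gamma$ | $1$ |
| Modified squared, $\beta=0$ | for all $\gamma$ | $\gamma$ | $1$ |
| $1-\sqrt{[\alpha]_+}$ | for all $\gamma$ | $\sqrt\gamma$ | $\sqrt\gamma\log(1/\gamma)$ |

*Table 1: Exact orders of the vulnerability function.*

### 9.1 Ramp and Sigmoid Losses

On $[-1,1]$, the ramp loss with shift $\beta\in[0,2)$ equals $1-[\alpha+1-\beta]_+/2$. Hence $g_\phi(s)=[s-|1-\beta|]_+/2$. By Theorem 5, it is repelling if and only if $\beta=1$ and $q>1$.

The sigmoid loss $1/(1+e^{\alpha-\beta})$ is smooth, so by Theorem 4 no shift makes it repelling.

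### 9.2 Modified Squared and Margin Losses

Let $q=2$ and $r\in(0,1)$. The rescaled modified squared loss $[1-[\alpha]_+/r]_+^2$ satisfies Assumption B and has a concave corner at zero. It therefore repels at rate $\gamma$.

The margin loss $\phi(\alpha)=[1-[\alpha]_+/r]_+$ also has a concave corner at zero, but its convex corner at $r$ destroys repulsion. To see this, let $Z$ be uniform on the four points $(0,\pm w)$ and $(r,\pm w)$, where $w=\sqrt{1-r^2}$. Since $\phi$ is nonincreasing and $\phi(s)+\phi(r-s)=1$, every classifier has risk at least $1/2$. The classifier $(1,0)$ attains this risk with half of the mass on its boundary. The classifier $(0,1)$ shows that $V_\rho^*=0$ for $\rho<w$.

### 9.3 Power Losses

Let $\phi(\alpha)=1-[\alpha]_+^p$ with $0<p<q$. The vulnerability function has exact order $\gamma^{\min\{p,\,q-p\}}$, with an additional factor $\log(1/\gamma)$ when $p=q/2<1$. The derivation is in Appendix C. The two terms in the minimum correspond to singularities that are too strong and too weak, respectively.

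## 10. Conclusion

Calibration alone does not keep data away from the decision boundary. Suitable calibrated losses do, for every distribution and at every budget simultaneously. The required singularity depends on the perturbation norm: a corner is optimal for $\ell_2$, and a logarithmically corrected square root is needed to approach the limit for $\ell_\infty$. These guarantees concern the stability of the predictions of risk minimizers. They do not assert consistency, and we have not addressed the cost of computing a minimizer.

## Appendix A. Useful Lemmas

The first lemma supplies measures to insert in Lemma 3. For a monotone loss $\phi$, $\alpha\in\mathbb R$, and $b,s>0$, define
$$\omega(\alpha)=\phi(0)-\phi(\min\{[\alpha]_+,1\}),\qquad k_b(s)=\begin{cases}\omega(4b)(s/b)^2&\text{if }s\le b,\\ \omega(4s)&\text{if }s>b.\end{cases}$$

**Lemma 9.** *Let $\phi$ be monotone, $\rho\le1/5$, and $0<b\le\rho/2$. There are a measure $m_b$ on $[0,2b]$, of mass at most $\omega(2b)$, and a probability measure $\tau_b$ on $[0,b]$ with the following properties. For $\gamma\le b$ and $s\le4\rho$,*
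$$m_b[0,\gamma]=\omega(\gamma),\qquad-\int D_s\phi\,dm_b\le16\,\omega(4b)\,k_b(s),$$
$$\tau_b[0,\gamma]\ge\gamma/b,\qquad-\int D_s\phi\,d\tau_b\le2k_b(s).$$
*In particular, both measures have finite instability.*

*Proof.* We have $\phi\ge\phi(0)-\omega$ on $[-1,1]$, with equality on $[0,1]$. Thus $-D_s\phi\le D_s\omega$ on $[0,\rho]$, and it suffices to bound integrals of $D_s\omega$.

Let $m$ be the Stieltjes measure of $\omega$. It has no atoms, and $D_s\omega(\alpha)=m(\alpha,\alpha+s]-m[\alpha-s,\alpha)$. Integrate this against $m$ over $[0,a]$. Pairs of points that both lie in $[0,a]$ appear once with each sign. Hence
$$\begin{aligned}\int_{[0,a]}D_s\omega\,dm&=(m\otimes m)\{(\alpha,\alpha')\mid\alpha\le a<\alpha'\le\alpha+s\}\\&\le m[a-s,a]\;m[a,a+s].\end{aligned}\tag{3}$$

We choose $a$ by the Hardy–Littlewood maximal inequality. It states that, for a finite measure $\mu$ on $\mathbb R$, the set of $a$ with $\sup_s\mu[a-s,a+s]/(2s)>\lambda$ has length at most $3\mu(\mathbb R)/\lambda$. Apply it to the restriction of $m$ to $[0,4b]$, with $\lambda=4\omega(4b)/b$. We obtain $a\in[b,2b]$ such that
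$$m[a-s,a+s]\le8\,\omega(4b)\,s/b\qquad\text{for all }s\le b.$$
If $\omega(4b)=0$, any $a\in[b,2b]$ has this property.

Let $m_b$ be the restriction of $m$ to $[0,a]$. For $s\le b$, the right side of (3) is at most $16\,\omega(4b)^2(s/b)^2$ by the arithmetic–geometric mean inequality. For $s>b$, it is at most $\omega(2b)\omega(3s)$.

Next, put $\chi(\alpha)=2[b-\alpha]_+/b^2$ for $\alpha\in\mathbb R$, and let $\tau_b$ have density $\chi$ on $[0,b]$. The density is nonincreasing, so $\tau_b[0,\gamma]\ge\gamma/b$. Since $D_s\omega\ge0$ on the negative half-line, for $s\le b$ we have
$$\begin{aligned}\int D_s\omega\,d\tau_b&\le\int_{\mathbb R}\chi\,D_s\omega\,d\alpha=\int_{\mathbb R}\omega\,D_s\chi\,d\alpha\\&=\frac2{b^2}\int_{\mathbb R}\omega(\alpha)\,[s-|\alpha-b|]_+\,d\alpha\le\frac{2s^2}{b^2}\,\omega(2b).\end{aligned}$$
For $s>b$, use $D_s\omega(\alpha)\le\omega(\alpha+s)\le\omega(2s)$ on $[0,b]$. ∎

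The second lemma concerns the functions (2). They satisfy $\omega_\pi(1)=1$ and
$$N^{3p/4}\omega_\pi(\alpha)\le\omega_\pi(N\alpha)\le N^p\omega_\pi(\alpha)\qquad(N\ge1).\tag{4}$$
They are increasing and concave on $[0,\infty)$. Indeed, Hölder's inequality expresses $\omega_\pi(\alpha)$ as the infimum of $\int a(\xi)\alpha^\xi\,\pi(d\xi)$ over bounded positive functions $a$ with $\int a^{2/3}\,d\pi=1$.

**Lemma 10.** *For each $p\in(0,1)$, there is $\kappa\in(0,1]$ with the following property. For every probability measure $\pi$ on $[3p/4,p]$, every $\alpha\in\mathbb R$, every $w\in[0,\kappa]$, and every $t_0>0$,*
$$\int_{t_0}^\infty D_{tw}\,\omega_\pi(\alpha)\,\frac{dt}{t\,\omega_\pi(t)^2}\ge0.$$

*Proof.* If $\alpha\le0$ or $w=0$, the integrand is nonnegative. Assume $\alpha,w>0$.

**Reduction.** The function $s\mapsto D_s\omega_\pi(\alpha)$ is nonpositive on $[0,\alpha]$ by concavity, and it is increasing on $[\alpha,\infty)$. It therefore changes sign only once, from negative to positive. Thus it suffices to treat $t_0=0$. That integral converges absolutely: the second difference is $O(t^2)$ at zero and $O(t^p)$ at infinity, and (4) bounds the weight.

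The function $s\mapsto\omega_\pi(\alpha s)/\omega_\pi(\alpha)$ again has the form (2), with a measure proportional to $\alpha^{-2\xi}\pi(d\xi)$. After rescaling $t$, we may therefore assume $\alpha=1$. The integral becomes
$$J=\int w^{2\xi}\int_0^\infty D_t\omega_\pi(1)\,t^{-1-2\xi}\,dt\;\pi(d\xi).$$

**Pure powers.** For $0<a<2\xi<2$, define the smooth function
$$\Gamma(a,\xi)=\int_0^\infty\big((1+t)^a+[1-t]_+^a-2\big)\,t^{-1-2\xi}\,dt.$$
We claim that $\Gamma(\xi,\xi)=0$. Integration by parts gives
$$2\Gamma(\xi,\xi)=\lim_{\delta\to0}\Big(\int_\delta^\infty(1+t)^{\xi-1}t^{-2\xi}\,dt-\int_\delta^1(1-t)^{\xi-1}t^{-2\xi}\,dt\Big).$$
The substitution $t=t'/(1-t')$ turns the first integral into the second, with lower limit $\delta/(1+\delta)$. The difference is $O(\delta^{2-2\xi})$, which proves the claim.

The function $\Gamma(\cdot,\xi)$ is convex and tends to $-1/(2\xi)$ as $a\to0$. Hence all of its secant slopes through $a=\xi$ are at least $1/(2\xi^2)$. For $\xi,\zeta\in[3p/4,p]$, we have $0<3\xi-2\zeta<2\xi$. We may thus write
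$$\Gamma(3\xi-2\zeta,\xi)=2(\xi-\zeta)\,G(\xi,\zeta),$$
where $G$ is smooth and positive on $[3p/4,p]^2$. Since $\log G$ is Lipschitz on this square, there is $L=L(p)\ge0$ with
$$G(\zeta,\xi)\le e^{L|\zeta-\xi|}\,G(\xi,\zeta).$$

**Mixtures.** The convex function $y\mapsto y^{-1/2}$ lies above its tangent at $y=s^{-2\xi}$. This gives
$$\omega_\pi(s)\ge\frac32[s]_+^{\xi}-\frac12\int[s]_+^{3\xi-2\zeta}\,\pi(d\zeta)$$
for all $s$, with equality at $s=1$. The same inequality therefore holds between the second differences at $1$. Using $\Gamma(\xi,\xi)=0$, we obtain
$$\begin{aligned}J&\ge\iint(\zeta-\xi)\,w^{2\xi}\,G(\xi,\zeta)\,\pi(d\xi)\pi(d\zeta)\\&=\iint_{\xi<\zeta}(\zeta-\xi)\big(w^{2\xi}G(\xi,\zeta)-w^{2\zeta}G(\zeta,\xi)\big)\,\pi(d\xi)\pi(d\zeta).\end{aligned}$$
The last integrand is nonnegative whenever $w\le e^{-L/2}$. Take $\kappa=e^{-L/2}$. ∎

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 2

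Choose a linear functional $\ell$ of norm one with $\ell(\theta)=1$, and put $h=(u-\ell(u)\theta)/2$. Then $\|h\|\le1$. On $A$ we have $|h^\top Z|\ge(\rho-\gamma)/2$, which proves part 1.

Since $\ell(h)=0$, we have $N_\pm\ge\ell(\theta\pm th)=1$. The bound $N_\pm\le1+t$ is the triangle inequality. For real $a$ and $b$,
$$|a+b|^q+|a-b|^q\le2(a^2+b^2)^{q/2}\le2|a|^q+2|b|^q.$$
Summing over coordinates gives $N_++N_-\le N_+^q+N_-^q\le2+2t^q$. This proves part 2.

Finally,
$$|(\theta\pm th)^\top Z-\theta_\pm^\top Z|=(N_\pm-1)\,|\theta_\pm^\top Z|\le N_\pm-1.$$
Part 3 follows from part 2 and the Lipschitz property. ∎

### B.2 Proof of Lemma 3

Put $c_0=(\phi(0)-\phi(1))/3$, and let $\alpha_0$ minimize $\phi(\alpha)+c_0\alpha$ on $[-1,1]$. For $\alpha\le0$, this function is at least $\phi(0)-c_0>\phi(1)+c_0$. Hence $\alpha_0>0$, and
$$\phi(a\alpha_0)-\phi(\alpha_0)\ge c_0\alpha_0(1-a)\qquad(|a|\le1).\tag{5}$$
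Set $\rho_\phi=\alpha_0/5$ and $C_\phi=16/(c_0\alpha_0)$.

We may assume $I(\nu)<\infty$. Take any $\Lambda>C_\phi\rho^qI(\nu)$. Define the law of $Z\in\mathbb R^2$ by normalizing the following measure. It has mass $\Lambda$ at $(\alpha_0,0)$, and it has mass $\nu(d\alpha)/2$ at each of $(\alpha,\pm4\rho)$. All these points lie in $\mathcal X$.

Let $\theta=(a,b)$ be a unit vector, and let $e_1=(1,0)$. For $\alpha\in[0,\rho]$, monotonicity gives $\phi(a\alpha\pm4\rho b)\ge\phi(\alpha\pm4\rho b)$. Also $|b|^q=1-|a|^q\le2(1-a)$. Together with (5), these facts yield
$$\begin{aligned}(\Lambda+\nu[0,\rho])\big(\mathcal R_\phi(\theta)-\mathcal R_\phi(e_1)\big)&\ge\Lambda c_0\alpha_0(1-a)+\frac12\int D_{4\rho|b|}\phi\,d\nu\\&\ge(1-a)\big(\Lambda c_0\alpha_0-16\rho^qI(\nu)\big).\end{aligned}$$
Thus $e_1$ is the unique minimizer. Its vulnerable mass is $\nu[0,\gamma]/(\Lambda+\nu[0,\rho])$.

The unit vector $u=2^{-1/q}(1,1)$ satisfies $|u^\top Z|\ge3\rho/2$, so $V_\rho^*=0$. To finish, let $\Lambda$ decrease to $C_\phi\rho^qI(\nu)$. ∎

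### B.3 Proof of Theorem 5

The function $\psi(\alpha)=K\alpha^2-\phi(\alpha)$ is convex and Lipschitz on $[-1,1]$. Extend it to $\mathbb R$ with these properties. This extends $\phi$ to an $L$-Lipschitz function on $[-2,2]$ for some $L$. Writing $\psi''$ for the second derivative of $\psi$ as a nonnegative measure, we have
$$D_s\psi(\alpha)=\int[s-|\alpha-a|]_+\,\psi''(da),\qquad D_s\psi(0)=g_\phi(s)+2Ks^2.\tag{6}$$

**Upper bound.** Let $\theta$ be a minimizer and let $A$ be as in (1). Optimality and part 3 of Lemma 2 give
$$\mathbb E\big[D_{t|h^\top Z|}\psi(\theta^\top Z)\big]\le2(K+L)t^q\qquad(t\le1).$$
The integrand is nonnegative by convexity.

Suppose $\gamma\le s\le\rho/8$, and take $t=8s/\rho$. On $A$ we have $t|h^\top Z|\ge2s$ and $|\theta^\top Z|\le s$. By (6), the integrand there is at least $D_s\psi(0)\ge[g_\phi(s)]_+$. Hence
$$\mathbb P(A)\,\rho^q\,[g_\phi(s)]_+/s^q\le128(K+L).$$
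For $s>\rho/8$, the left side is at most $64\sup_{[0,1]}|g_\phi|$. Therefore $\mathbb P(A)(1+\rho^qM_\phi(\gamma))\le C$.

**Lower bound.** Let $\nu$ be the uniform distribution on $[0,\gamma]$, and put $M=M_\phi(\gamma)+2K$. Then $D_s\psi(0)\le Ms^q$ for $s\in[\gamma,1]$.

If $\gamma\le s\le4\rho$, then (6) gives
$$\int D_s\psi\,d\nu\le D_{s+\gamma}\psi(0)\le4Ms^q.$$
If $s<\gamma$, then
$$\int[s-|\alpha-a|]_+\,\nu(d\alpha)\le\frac{s^2}\gamma\,\mathbb 1\{|a|\le2\gamma\}\le\frac{s^2}{\gamma^2}\,[3\gamma-|a|]_+.$$
In this case $\int D_s\psi\,d\nu\le(s/\gamma)^2D_{3\gamma}\psi(0)\le9Ms^q$. Since $-D_s\phi\le D_s\psi$, we conclude that $I(\nu)\le9M$. Lemma 3 gives the lower bound.

**Consequences.** Part 1 is immediate from the two bounds. For part 2, semiconcavity gives $g_\phi(s)/s\to\phi'(0-)-\phi'(0+)\ge0$ as $s\to0$. When $q=2$, the quantity $\gamma M_\phi(\gamma)$ has the same limit. ∎

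### B.4 Proof of Theorem 6

**Part 1.** The function $\Phi(\theta)=\mathbb E[\theta^\top Z]_+$ is positively homogeneous. Let $\lambda\in[0,1]$ be its maximum on the unit sphere. With $\varepsilon=\mathcal R_\phi(\theta)-\mathcal R_\phi^*$, we have $\Phi(\theta)=\lambda-2\varepsilon$. For every unit vector $u$ and $t\ge0$,
$$\begin{aligned}\mathbb E\big[t|u^\top Z|-|\theta^\top Z|\big]_+&=\Phi(\theta+tu)+\Phi(\theta-tu)-2\Phi(\theta)\\&\le2\lambda\sqrt{1+t^2}-2\lambda+4\varepsilon\le t^2+4\varepsilon.\end{aligned}$$
The left side is at least $\mathbb P(A)(t\rho-\gamma)$. Taking $t=\rho\,\mathbb P(A)/2$ gives
$$\mathbb P(A)^2\le\frac{4\gamma}{\rho^2}\,\mathbb P(A)+\frac{16\varepsilon}{\rho^2}.$$
Hence $\mathbb P(A)\le4\gamma/\rho^2+4\sqrt\varepsilon/\rho$.

**Part 2.** Let $\omega$ be as in Lemma 9. Suppose first that $\limsup_{s\to0}\omega(s)/s=\infty$. By Lemma 3 with $\nu=m_{\rho/2}$, the function $\mathcal V_\phi(\gamma,\rho)$ is at least a positive multiple of $\omega(\gamma)$ for $\gamma\le\rho/2$. The multiple does not depend on $\gamma$, so the upper limit in the statement is infinite.

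Otherwise $\omega(s)\le Ls$ for some $L$ and all $s>0$. Take $b=\rho^2$. Then $k_b(s)\le4Ls^2/b$, so $I(\tau_b)\le8L/\rho^2$. For $\gamma\le\rho^2$, Lemma 3 gives
$$\mathcal V_\phi(\gamma,\rho)\ge\frac{\gamma/\rho^2}{1+8C_\phi L}.$$

**Part 3.** Consider the circle whose diameter is the segment from $0$ to $e_1$. Its points are $z=(\alpha,\pm\sqrt{\alpha(1-\alpha)})$, and they satisfy $\|z\|^2=\alpha$. Let $\mu$ be the measure $d\alpha/(2\alpha)$ on each of the two half-circles. The arc from $z\ne0$ to $e_1$ that avoids the origin has measure $\log(1/\|z\|)$. Let the law of $Z$ be the restriction of $\mu$ to $\{\alpha\ge2\rho^2\}$, divided by $T=\log(1/(2\rho^2))$.

We claim that, for every unit vector $\theta$ and every $b\in\mathbb R$,
$$\mathbb P(\theta^\top Z>b)\le\mathbb P(e_1^\top Z>b).$$
This is clear if $b\le2\rho^2$ or $b\ge1$. Otherwise, the half-plane $\{\theta^\top z>b\}$ either misses the circle or cuts out an arc that avoids the origin. Call the endpoints of this arc $z_1$ and $z_2$.

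In any triangle, the product of two sides equals the altitude to the third side times the diameter of the circumscribed circle. Applied to the triangle with vertices $0,z_1,z_2$, this gives $\|z_1\|\|z_2\|=b$. The arc is covered by the two arcs from $z_1$ and $z_2$ to $e_1$. Hence its $\mu$-measure is at most
$$\log\frac1{\|z_1\|}+\log\frac1{\|z_2\|}=\log\frac1b=T\,\mathbb P(e_1^\top Z>b).$$
This proves the claim. By stochastic dominance, $e_1$ minimizes the risk of every nonincreasing loss.

We have $V_\gamma(e_1)=\log(\gamma/(2\rho^2))/T$. Moreover, $\alpha(1-\alpha)>\rho^2$ for $2\rho^2<\alpha\le1/2$. The classifier $(0,1)$ therefore shows that $V_\rho^*\le(\log2)/T$. Subtracting completes the proof. ∎

### B.5 Proof of Proposition 8

Write $\omega=\omega_\pi$. If $\gamma>\rho/2$, then $\omega(\gamma)/\rho^{2p}\ge2^{-p}$ by (4), and the bound is trivial. Assume $\gamma\le\rho/2$.

Let $\theta$ be a minimizer and let $A$ be as in (1). Take $\kappa$ from Lemma 10, and apply Lemma 2 with $\kappa t$ in place of $t$. Put $\alpha=\theta^\top Z$ and $W=\kappa|h^\top Z|$, so that $W\le\kappa$.

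By (4), and since $\omega\le1$ on $[-1,1]$,
$$\omega\big((\theta\pm\kappa th)^\top Z\big)\le N_\pm^p\,\omega(\theta_\pm^\top Z)\le\omega(\theta_\pm^\top Z)+N_\pm^p-1.$$
By optimality of $\theta$,
$$\mathbb E[\omega(\theta_\pm^\top Z)]-\mathbb E[\omega(\alpha)]\le\mathcal R_\psi(\theta_\pm)-\mathcal R_\psi(\theta).$$
Adding these inequalities over both signs gives
$$\mathbb E[D_{tW}\omega(\alpha)]\le N_+^p+N_-^p-2+\mathcal R_\psi(\theta_+)+\mathcal R_\psi(\theta_-)-2\mathcal R_\psi(\theta).$$
Extend $\psi$ to a function in $C^2[-2,2]$. By parts 2 and 3 of Lemma 2, the right side is at most $Ct^q$ for $t\le1$. For $t\ge1$, it is at most $Ct^p$.

Set $B=3^{4/(3p)}$ and $t_0=4(B+1)\gamma/(\kappa\rho)$, and note that $t_0\ge\gamma$. Integrate over $[t_0,\infty)$ against $dt/(t\,\omega(t)^2)$. Since $\omega(t)^2\ge t^{3p/2}$ for $t\ge1$, the integrals converge absolutely, and
$$\mathbb E\Big[\int_{t_0}^\infty D_{tW}\omega(\alpha)\,\frac{dt}{t\,\omega(t)^2}\Big]\le C\Big(1+\int_\gamma^1\frac{t^{q-1}}{\omega(t)^2}\,dt\Big).\tag{7}$$

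By Lemma 10, the inner integral on the left is always nonnegative. On $A$, for $t\ge t_0$, we have $tW\ge(B+1)\gamma$ and $|\alpha|\le\gamma$. By (4),
$$D_{tW}\omega(\alpha)\ge\omega(B\gamma)-2\omega(\gamma)\ge\omega(\gamma).$$
Keeping only the range $[t_0,2t_0]$, we see that on $A$ the inner integral is at least
$$\frac{\omega(\gamma)\log2}{\omega(2t_0)^2}\ge\frac{c\,\rho^{2p}}{\omega(\gamma)}.$$
Substituting this into (7) gives the required bound on $\mathbb P(A)$. ∎

### B.6 Proof of Theorem 7

Clearly part 3 implies part 1. Constants in this proof may depend on $v$. Put $F(s)=s^q/v(s)^2$. This function is nondecreasing, and part 2 says that $\int_0^1F(s)\,ds/s<\infty$.

**Part 2 implies part 3.** For integers $k\ge0$, let
$$a_k=F(e^{1-2^k}),\qquad\xi_k=\frac q2\big(1-2^{-k-2}\big).$$
Since $2^ka_{k+1}\le\int_{2^k-1}^{2^{k+1}-1}F(e^{-y})\,dy$, we have $\sum_k2^ka_k<\infty$. Put $S=\sum_ka_k$, and let $\pi$ give mass $a_k/S$ to $\xi_k$. This measure is supported in $[3p/4,p]$ for $p=q/2<1$.

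If $2^k-1\le\log(1/s)\le2^{k+1}-1$, then $a_k\ge F(s)$ and $s^{-2\xi_k}\ge s^{-q}/e$. Hence $\omega_\pi(s)\le\sqrt{eS}\,v(s)$ on $(0,1]$. Also,
$$\int_0^1\frac{t^{q-1}}{\omega_\pi(t)^2}\,dt=\frac1{qS}\sum_k2^{k+2}a_k<\infty.$$
Proposition 8 now gives the required bound for the monotone loss $\phi=1-\omega_\pi$.

The conditional risk of this loss is $1-\eta\,\omega_\pi(\alpha)-(1-\eta)\,\omega_\pi(-\alpha)$. Since $\omega_\pi$ is strictly increasing on $[0,1]$, every minimizer over $|\alpha|\le\|x\|_*$ is an endpoint with $(2\eta-1)\alpha\ge0$. Thus $\phi$ is calibrated at every budget.

**Part 1 implies part 2.** Let a monotone loss $\phi$ repel at rate $v$. Fix $\rho=\rho_\phi$, and let $\omega$ be as in Lemma 9. Write $E(\nu)=\nu[0,\rho]+I(\nu)$. This functional is subadditive and positively homogeneous.

Since $v(\gamma)\ge v(1)\gamma^{q/2}$ and $\mathcal V_\phi\le1$, the bound $\mathcal V_\phi(\gamma,\rho)\le Cv(\gamma)$ holds for all $\gamma\le\rho$. Lemma 3 therefore gives
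$$\nu[0,\gamma]\le C\,E(\nu)\,v(\gamma)\tag{8}$$
for all $\gamma\le\rho$ and every finite measure $\nu$ on $[0,\rho]$.

For $j\in\mathbb Z$, let $b_j=2^{-j-1}\rho$. Put $v_j=v(b_j)$ for $j\ge0$ and $v_j=2^{-jq/2}v_0$ for $j<0$. Then $v_{j-1}\le2^{q/2}v_j$ for all $j$. Let $F_j=b_j^q/v_j^2$.

Suppose that part 2 fails. By monotonicity of $F$, we then have $\sum_{j\ge1}F_j=\infty$. Fix a small $\varepsilon\in(0,1)$. No constant below depends on $\varepsilon$ or on the indices $j,n,N$.

*Step 1: the weights.* Define
$$H_0=1,\qquad H_j=H_{j-1}+\varepsilon F_jH_{j-1}^2\quad(j\ge1).$$
Let $n\ge1$ be the first index with $\varepsilon F_nH_{n-1}>1/4$. Such an index exists. Otherwise we would have $1/H_{j-1}-1/H_j\ge\frac45\varepsilon F_j$ for all $j\ge1$, and $\sum_jF_j$ would converge. For $1\le j<n$, we have $H_j\le\frac54H_{j-1}$.

*Step 2: a bound on the loss.* For $0\le N<n$, define
$$\nu_N=m_{b_0}+\sum_{j=1}^N(H_j-H_{j-1})\,m_{b_j},\qquad w_j=\frac{v_j}{H_{\min\{[j]_+,N\}}},\qquad Q_N=\sup_{j\in\mathbb Z}\frac{\omega(b_j)}{w_j}.$$
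We show that $Q_N$ is bounded by a constant.

For $j\ge0$, we have $\nu_N[0,b_j]\ge H_{\min\{j,N\}}\,\omega(b_j)$. For $j<0$, we have $\omega(b_j)/w_j\le\omega(1)/v_0$. Hence (8) gives
$$Q_N\le C\,(1+E(\nu_N))<\infty.\tag{9}$$

Put $\sigma=q/2+\log_2(5/4)$. Then $\sigma<q$, because $q\ge1$. Since $w_{j-1}\le2^\sigma w_j$, we have $\omega(s)\le CQ_Nw_j(s/b_j)^\sigma$ for $s\ge b_j$. Consequently,
$$\omega(4b_j)\le CQ_Nw_j,\qquad k_{b_j}(s)\le CQ_Nw_j\min\{(s/b_j)^2,(s/b_j)^\sigma\}.\tag{10}$$

For $1\le j\le N$, the recursion gives $H_j-H_{j-1}\le\varepsilon b_j^q/w_j^2$. By Lemma 9 and (10),
$$-\int D_s\phi\,d(\nu_N-m_{b_0})\le C\varepsilon Q_N^2\sum_{j\in\mathbb Z}b_j^q\min\{(s/b_j)^2,(s/b_j)^\sigma\}\le C\varepsilon Q_N^2s^q.$$
The last step sums two geometric series, using $\sigma<q<2$. Since $w_j\ge2^{-\sigma j}v_0$ for $j\ge0$, the mass of $\nu_N-m_{b_0}$ is at most
$$C\varepsilon Q_N\sum_{j\ge1}b_j^q/w_j\le C\varepsilon Q_N.$$

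Combining these estimates with (9), we find a constant $C_*$ such that
$$Q_0\le C_*,\qquad Q_N\le C_*(1+\varepsilon Q_N^2).$$
By definition, $Q_N\le\frac54Q_{N-1}$ for $1\le N<n$. Assume $\varepsilon\le1/(9C_*^2)$. If $Q_{N-1}\le2C_*$, then $\varepsilon Q_N^2\le1$, and hence $Q_N\le2C_*$. By induction, $Q_{n-1}\le2C_*$.

*Step 3: the contradiction.* Take $N=n-1$, so that $w_n=v_n/H_{n-1}$. Lemma 9 and (10) give $E(\tau_{b_n})\le1+Cw_n/b_n^q$. Apply (8) with $\nu=\tau_{b_n}$ and $\gamma=b_n$:
$$1\le Cv_n+\frac{C}{F_nH_{n-1}}.$$
The choice of $n$ gives $1/(F_nH_{n-1})<4\varepsilon$. Since $b_n^q\le2^{-n}$ and $H_{n-1}\le(5/4)^n$, it also gives
$$v_n^2=\frac{b_n^q}{F_n}<4\varepsilon\,b_n^qH_{n-1}\le4\varepsilon.$$
Thus $1\le C\sqrt\varepsilon$, which is false for small $\varepsilon$. ∎

## Appendix C. Derivation of the Rates for Power Losses

Let $\phi(\alpha)=1-[\alpha]_+^p$ with $0<p<q$, and fix $\rho\le\rho_\phi$. Constants here may depend on $\rho$.

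If $p\ge1$, the loss satisfies Assumption B and $M_\phi(\gamma)=\gamma^{p-q}$. Theorem 5 gives the order $\gamma^{q-p}$. This is the stated order because $q-p\le p$.

Let $p<1$. Proposition 8, with $\pi$ the unit mass at $p$, gives the upper bound
$$C\gamma^p\Big(1+\int_\gamma^1t^{q-1-2p}\,dt\Big),$$
which has the stated order. For the matching lower bound, note that
$$k_b(s)\le Cb^p\min\{(s/b)^2,(s/b)^p\}.$$
We apply Lemmas 3 and 9 with $\gamma\le\rho/2$.

- If $p<q/2$, take $\nu=m_{\rho/2}$. This gives $\mathcal V_\phi(\gamma,\rho)\ge c\gamma^p$.
- If $p>q/2$, take $\nu=\tau_\gamma$. Its instability is at most $C\gamma^{p-q}$, so $\mathcal V_\phi(\gamma,\rho)\ge c\gamma^{q-p}$.
- If $p=q/2$, take $\nu=\sum_{j\ge0}m_{b_j}$ with $b_j=2^{-j-1}\rho$. Its mass is finite. Its instability is finite because $\sum_jb_j^q\min\{(s/b_j)^2,(s/b_j)^p\}\le Cs^q$, as $p<q<2$. Each $j$ with $b_j\ge\gamma$ contributes $\gamma^p$ to $\nu[0,\gamma]$. Hence $\mathcal V_\phi(\gamma,\rho)\ge c\gamma^p\log(1/\gamma)$. ∎
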